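# An Approximation Scheme for Expected Utility in Consecutive-Block Channel Allocation under Stationary Gaussian Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—In localized single-carrier frequency-division multiple access (SC-FDMA), each user receives one block of consecutive channels. Optimal allocation is NP-hard. Lei, Yuan, Ho, and Sun solved it in polynomial time for exactly channel-invariant or user-invariant input, and observed near-optimal behavior of their labeling algorithm under fading. We study input that is invariant only in distribution, with rates that are concave in the received power and additive over channels. Our main result is an efficient polynomial-time approximation scheme for the expected utility under every Gaussian (Rayleigh or Rician) fading law that is stationary in frequency. Delay profiles, signal-to-noise ratios, user weights, and correlations between users are arbitrary, and the algorithm does not know the law. For exchangeable Gaussian users, we obtain a guarantee with an additional additive loss. For independent users in either class, we also treat power and channel minimization. Except with probability $\delta$, a feasible instance receives an allocation of at most optimal cost in which a fraction $1-\delta$ of the users obtain a fraction $1-\delta$ of their demands.

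**Keywords:** approximation scheme, channel allocation, fading, hypercontractivity, labeling, SC-FDMA

## I. INTRODUCTION

SC-FDMA is the multiple access scheme of the LTE uplink [1]. Its localized form lets the scheduler exploit frequency-selective fading, provided that each user transmits on consecutive channels. This proviso makes scheduling NP-hard [2].

Lei, Yuan, Ho, and Sun [3] treated maximum utility, minimum power, and minimum number of channels by one graph labeling algorithm. They proved that it solves two classes exactly in polynomial time, those in which the input does not vary over channels and those in which it does not vary over users. Frequency-selective fading destroys both properties. Nevertheless, their simulations with Rayleigh fading show an average utility gap of at most 2%. This raises the question of whether fading instances are easy to approximate.

Worst-case theory does not answer it. With arbitrary utility values, the problem is weighted job interval selection, which is APX-hard [4], [5]. The best published ratio that we know is $1/2$ [6]–[8]. Better ratios are available for unweighted jobs, namely $1-1/e-\varepsilon$ in general [9] and recently $11/12-\varepsilon$ for jobs with time windows [10], but these models exclude block-dependent rates. Asymptotic optimality under fading has been studied without the consecutive-channel constraint [11], where the exact problem is already polynomial. With the constraint, we know of no earlier approximation scheme for general frequency-selective fading.

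Our starting point is that standard fading models retain the invariances of [3] *in distribution*. In particular, uncorrelated scattering makes the channel stationary in frequency [12]. For Gaussian fading, and concave rates that add over channels, the contributions are as follows.

- For every law that is stationary in frequency, we give an efficient polynomial-time approximation scheme for the expected utility (Theorem 6). As a consequence, one polynomial-time algorithm has a gap that tends to zero with the system size, uniformly over all such laws (Corollary 7).
- We give a labeling procedure with $K$ labels that rounds a fractional allocation with relative loss $4K^{-1/4}$, whenever each user is spread sufficiently thinly over disjoint parts of the band (Theorem 5). This result needs no channel model.
- For exchangeable users, we obtain near-optimal expected utility up to the utility of a bounded number of users (Corollary 9).
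- For independent users in either class, we match the minimum power or number of channels with high probability, if an arbitrarily small fraction of the users and of each demand may be given up (Theorem 10).

The constants in the schemes are very large. The results concern approximability, and they do not analyze the particular algorithm of [3].

Several ideas are borrowed. Perturbing a Gaussian environment to exhibit many near-optimal solutions comes from work on multiple peaks [13], [14]. Combining symmetry with hypercontractivity is familiar from sharp thresholds [15]. The rounding combines the nibble method [16], rescaling by survival probabilities [17], and the coloring of fractional interval schedules [18].

## II. SYSTEM MODEL AND PROBLEM DEFINITIONS

There are $M$ users and a band $\mathcal N=\{1,\dots,N\}$ of channels. A *block* is a nonempty set of consecutive channels. An *allocation* is a set of user-block pairs $(i,b)$ with distinct users and disjoint blocks.

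User $i$ has complex coefficient $H_{ij}$ and gain $g_{ij}=|H_{ij}|^2$ on channel $j$. At power $p$ its rate there is $f_i(pg_{ij})$, where $f_i$ is continuous, concave, and nondecreasing, with $f_i(0)=0$. An example is $f_i(x)=w_i\log(1+x)$ with any weight $w_i>0$. On a block of length $\ell$, the power per channel is at most $P_i(\ell)$, where $P_i$ is nonincreasing. In [3], $P_i(\ell)=\min\{P^u/\ell,P^s\}$. The utility of a pair is

$$u_{ib}=\sum_{j\in b}f_i\big(P_i(|b|)\,g_{ij}\big).$$

**[Max-Utility]** Find an allocation of maximum total utility. The maximum is denoted by $\mathrm{OPT}$. □

For the other two problems, user $i$ has a demand $d_i>0$. Block $b$ *supports* rate $d$ for user $i$ at power $p\le P_i(|b|)$ if $\sum_{j\in b}f_i(pg_{ij})\ge d$. If there is no such $p$, put $c_{ib}(d)=\infty$.

**[Min-Power]** Let $c_{ib}(d)$ be $|b|$ times the least supporting power. Find an allocation to all users minimizing $\sum c_{ib}(d_i)$. □

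**[Min-Channel]** Solve the same problem with $c_{ib}(d)=|b|$ for supporting blocks. □

We assume throughout that $H=\mu+Z$, where $\mu$ is deterministic and $Z$ is jointly circularly symmetric Gaussian. The covariance is arbitrary and may be singular. We consider two classes of laws.

- **Statistically channel-invariant (SCI).** The array $H$ extends to a Gaussian array with $j\in\mathbb Z$ whose law is invariant under $j\mapsto j+1$. In proofs, $H$ denotes the extended array.
- **Statistically user-invariant (SUI).** The law of $H$ is invariant under permutations of the users, and $f_i,P_i,d_i$ do not depend on $i$.

Taking $Z=0$ gives the two classes of [3]. The SCI class contains independent Rayleigh fading with user-specific path loss and shadowing that are constant over the band. It also contains every multipath model with independent Gaussian taps, for any number of taps, delays, and powers. One line-of-sight path per user may be added to such a model, since its phase ramp can be removed without changing the gains.

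As in [3], the input consists of the utilities or costs of all pairs, and we disregard their rounding to finite precision. The algorithms receive no description of the law. Expectations are over the channel and the algorithm's random choices.

## III. PROBLEM STRUCTURE UNDER FADING

Fix an integer $m\ge32$, and put

$$\varepsilon=1/m,\qquad K=\varepsilon^{-4},\qquad \kappa=\varepsilon^{10},\qquad \gamma=\varepsilon^{14m}/2.$$

A *grid* is a partition of $\mathcal N$ into blocks, called *cells*. The *uniform grid of mesh $w$* has a boundary after every multiple of $w$. It is *dyadic* if $w$ is a power of two.

### A. An Auxiliary Channel

The analysis takes a good allocation for a slightly different channel and evaluates it on the true one. Let $H'$ be distributed as $H$, let $G$ be distributed as $Z$, and let $\theta$ be uniform on $\{\varepsilon^{7t}:1\le t\le 2m\}$, all independent. Represent the true channel as

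$$H=\mu+\rho(H'-\mu)+\sqrt{1-\rho^2}\,G,\qquad \rho=1-\theta .$$

It has the correct law for every value of $\theta$. A prime on a gain, rate, or value denotes evaluation at $H'$. A *rule* is an allocation that is a measurable function of $H'$ and of extra randomness independent of $(H',G,\theta)$. Rules need not be efficiently computable.

The first lemma shows that little rate is lost in passing from $H'$ to $H$.

**Lemma 1.** *For all $i,j$, $\Pr(g_{ij}<(1-\varepsilon)g'_{ij}\mid H')\le\varepsilon$. Consequently, if $R=\sum_{j\in b}f_i(pg_{ij})$, where $i,b,p$ may depend on $H'$, then*

$$\mathbb E[(R'-R)^+\mid H']\le2\varepsilon R'. \tag{1}$$

*Proof:* Let $\Delta$ be circular Gaussian about an arbitrary mean, with $\mathbb E|\Delta|^2=s^2>0$. We first note that

$$\Pr(|\Delta|<xs)\le2x^2\qquad(0<x\le1/4). \tag{2}$$

If the variance is at least $s^2/2$, the density is at most $2/(\pi s^2)$. Otherwise, the disc in (2) is at distance $d>0.45s$ from the mean. The density on it is then at most $1/(\pi e d^2)\le2/(\pi s^2)$. The case of zero variance is trivial.

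Now fix $H'$ and let $z=H'_{ij}$, which we may assume nonzero. Then $H_{ij}=\rho z+\Delta$, where, given $\theta$, the variable $\Delta$ is Gaussian with mean square

$$s_\theta^2=\theta^2|\mu_{ij}|^2+\theta(2-\theta)\,\mathbb E|Z_{ij}|^2 .$$

Replacing $\theta$ by $\varepsilon^7\theta$ multiplies $s_\theta^2$ by at most $2\varepsilon^7\le\varepsilon^6$. Hence at most one of the $2m$ values of $\theta$ satisfies $\varepsilon^2|z|<s_\theta<|z|/\varepsilon$.

If $s_\theta\le\varepsilon^2|z|$, Markov's inequality gives $|\Delta|\le\varepsilon|z|/4$ except with probability $16\varepsilon^2$. In that event $|H_{ij}|\ge(1-\varepsilon/2)|z|$. If $s_\theta\ge|z|/\varepsilon$, then (2) gives $|\Delta|\ge2|z|$ except with probability $8\varepsilon^2$. In that event $|H_{ij}|\ge|z|$. The total failure probability is at most $\varepsilon/2+16\varepsilon^2\le\varepsilon$.

By concavity, $f_i((1-\varepsilon)x)\ge(1-\varepsilon)f_i(x)$. Each term of $R'$ therefore loses at most a fraction $\varepsilon$, except with probability $\varepsilon$. This proves (1). ■

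The second lemma shows that a choice which is unlikely in advance remains unlikely when $H$ is revealed, apart from a small share of its value. We use Gaussian hypercontractivity [19]: if $\xi,\xi'$ are $\rho$-correlated standard Gaussian vectors of finite or countable dimension, then $\|\mathbb E[F(\xi')\mid\xi]\|_2\le\|F\|_{1+\rho^2}$.

**Lemma 2.** *Let $X\ge0$ be an integrable function of $H'$ and of independent extra randomness, with $\Pr(X>0)\le\eta$. For $0<\lambda\le1$, there is an event $E\subseteq\{X>0\}$ such that*

$$\Pr(E\mid H)\le\lambda\ \text{ almost surely},\qquad \mathbb E[X1_E]\ge(1-\eta^\gamma/\lambda)\,\mathbb EX .$$

*Proof:* For $x\ge0$, put $q_x=\Pr(X>x)$ and $Q_x=\Pr(X>x\mid H)$. Write $H'-\mu$ and $G$ as the same linear function of two independent standard Gaussian vectors. For fixed $\theta$, apply hypercontractivity to $F=\Pr(X>x\mid H')\in[0,1]$. Since $2/(1+\rho^2)\ge1+\theta/2\ge1+\gamma$, and further averaging cannot increase the second moment,

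$$\mathbb EQ_x^2\le q_x^{1+\gamma}\le\eta^\gamma q_x .$$

Given $H$, let $E$ select the largest positive values of $X$ up to total probability $\lambda$, randomizing at an atom if necessary. Then

$$\Pr(E,\,X>x\mid H)=\min\{\lambda,Q_x\}\ge Q_x-Q_x^2/\lambda .$$

Take expectations and integrate over $x$. ■

### B. Consequences of Stationarity

A *table* $v$ assigns to every pair a value $v_{ib}\ge0$ that is a function of the gains and has finite mean. It is *invariant* if $v_{ib}$ depends only on $i$ and the sequence $(g_{ij})_{j\in b}$. In the SUI class, we also require the function to be the same for all users. The utility table is invariant. For the table under discussion, $v(A)$ is the total value of allocation $A$, and $V=\mathbb E\max_Av(A)$.

A random translation makes each position of a block unlikely. To allow a translation, we first vacate one edge of the band.

**Lemma 3.** *Consider an SCI law and an invariant table. Let $r\ge1$ be an integer with $(m+1)r\le N$, and let $A$ be a rule that never uses channels $r+1,\dots,(m+1)r$. There is a rule $B$ with $\mathbb Ev'(B)\ge\mathbb Ev'(A)-\varepsilon V$ such that, for every uniform grid of mesh $w\le r$:*

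1. *a given user has a block inside a given cell with probability at most $w/r$;*
2. *the blocks of length at most $\varepsilon w/2$ that are not inside a cell have expected total value at most $\varepsilon V$.*

*Proof:* Apply $A$ to the translated band $kr+\mathcal N$, with the same extra randomness for every $k$. Let $X_{ik}$ be the resulting value of user $i$ if its block lies in $\{kr+1,\dots,(k+1)r\}$, and zero otherwise. The sequence $(X_{ik})_k$ is stationary.

Give each user its best block among those counted by $X_{i1},\dots,X_{im}$, if there is one. These blocks are disjoint and lie in the unused channels. In particular, $\sum_i\mathbb E\max_{1\le k\le m}X_{ik}\le V$. With an empty maximum equal to zero, put

$$\Delta_n=\sum_i\mathbb E\Big(X_{i0}-\max_{1\le k\le n}X_{ik}\Big)^+ .$$

We have $\max_{1\le k\le m}X_{ik}=\sum_{k=1}^m(X_{ik}-\max_{k<l\le m}X_{il})^+$. Stationarity thus gives $\Delta_0+\dots+\Delta_{m-1}\le V$. As $\Delta_n$ is nonincreasing, $\Delta_m\le\varepsilon V$.

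Modify $A$ by moving every user served in the first $r$ channels to its block just described, or dropping it if there is none. The new rule avoids those $r$ channels and loses at most $\Delta_m$ in expectation.

Choose $s$ uniformly from $\{0,\dots,r-1\}$, and let $B$ be the new rule applied to the band $\mathcal N-s$. Its blocks lie in $\mathcal N$. By stationarity, the list of its users, values, and positions relative to the translated band is independent of $s$. Given this list, each block starts at a uniform position among $r$ consecutive ones. This proves the first property. A block of length $\ell$ crosses a boundary with conditional probability at most $\ell\lceil r/w\rceil/r\le2\ell/w$, which proves the second. ■

Long blocks will be shortened to fit a grid. The next lemma bounds the loss, even if the blocks end exactly at fading peaks.

**Lemma 4.** *For $\alpha,\delta\in(0,1)$, put $q=\lceil(36/(\alpha\delta))^2\rceil$ and $\beta=\beta(\alpha,\delta)=\min\{\alpha,(4q)^{-1/\gamma}\}$. For every SCI law,*

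$$\mathbb E\max_{i,\ |b|\le\beta N}\ \sum_{j\in b}f_i\big(P_i(\lceil\alpha N\rceil)g_{ij}\big)\le\delta\,\mathbb E\,\mathrm{OPT}\cdot 2,$$

*where $b$ ranges over the blocks in $\mathcal N$.*

*Proof:* Put $V=\mathbb E\,\mathrm{OPT}$, $L=\lceil\alpha N\rceil$, and $w=\lfloor\beta N\rfloor$. We may assume $w\ge1$. Let $n=\lceil N/w\rceil\ge1/\beta$. For the window $I_k=\{(k-1)w+1,\dots,kw\}$, define

$$X_k=\max_i\sum_{j\in I_k}f_i(P_i(L)g_{ij}),$$

and call a maximizing user its owner. Every block in the statement meets at most two of $I_1,\dots,I_n$. It suffices to show that $y=\mathbb E\max_{1\le k\le n}X_k\le\delta V$. Let $S$ be the sum of the $q$ largest among $X_1,\dots,X_{2n}$.

We first bound $S$ from above. Split these $2n$ windows into at most $9/\alpha$ groups of at most $\lfloor L/w\rfloor$ consecutive windows. Let $J$ be the union of one group, and let $\mathrm{OPT}(J)$ be the optimum on the band $J$. Consider any $q$ or fewer windows of this group.

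At most $\sqrt q$ users own more than $\sqrt q$ of them. Each such user contributes at most $u_{iJ}\le\mathrm{OPT}(J)$, because $|J|\le L$. The other users together contribute at most $\sqrt q\,\mathrm{OPT}(J)$, because giving each its best owned window is an allocation. Stationarity gives $\mathbb E\,\mathrm{OPT}(J)\le V$. Hence

$$\mathbb ES\le18\sqrt q\,V/\alpha. \tag{3}$$

For a lower bound, choose $s$ uniformly from $\{0,\dots,n-1\}$. Let $k^*$ be the first maximizer of $X'_k$ over $s<k\le s+n$. Then $\mathbb EX'_{k^*}=y$. Since $k^*-s$ is independent of $s$, we have $\Pr(k^*=k)\le1/n\le\beta$.

Apply Lemma 2 to each $X'_k1_{\{k^*=k\}}$ with $\lambda=1/q$, obtaining disjoint events $E_k$. The numbers $\Pr(E_k\mid H)$ are at most $1/q$ and sum to at most one. Together with (1), this gives

$$\frac{\mathbb ES}{q}\ge\mathbb E\sum_kX_k1_{E_k}\ge(1-q\beta^\gamma-2\varepsilon)\,y\ge\frac y2 .$$

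By (3), $y\le36V/(\alpha\sqrt q)\le\delta V$. ■

## IV. A LABELING ALGORITHM

### A. Motivation

Given $H$, the allocation produced by a rule is still random. Its conditional average is a fractional allocation. The preceding lemmas will show that it can be made nearly optimal, with each user spread over many cells. We search for such a solution by linear programming and round it by labeling.

### B. Linear Programming Representation

Consider disjoint cells $C_1,\dots,C_n$, a set of users, and values $v_{ib}\ge0$. There is a variable $y_{ib}\ge0$ for each of these users and each block inside a cell. The program is

$$\max\sum_{i,b}v_{ib}y_{ib}\quad\text{s.t.}\quad\sum_by_{ib}\le1\ \ \forall i,\qquad\sum_i\sum_{b\ni j}y_{ib}\le1\ \ \forall j,\qquad\sum_{b\subseteq C_k}y_{ib}\le\kappa\ \ \forall i,k. \tag{4}$$

### C. The Labeling Procedure

As in [3], a label represents a partial allocation built from left to right. Here $K$ labels are grown within each cell, and one survives at its end. For a feasible solution $y$ of (4), put

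$$x_{ib}=(1-\varepsilon)y_{ib},\qquad x_i(k)=\sum_{b\subseteq C_k}x_{ib},\qquad a_{ik}=1-\sum_{l<k}x_i(l)\ge\varepsilon .$$

**Algorithm 1** Rounding by labeling.

Initially all users are active. For $k=1,\dots,n$:

1. Create $K$ empty labels.
2. Independently, each active user $i$ proposes at most one block, choosing $b\subseteq C_k$ with probability $Kx_{ib}/a_{ik}$.
3. Process the proposals in order of their first channels. Add each to a label whose blocks it does not meet. If there is none, reject the block and attach its user to label 1 without a block.
4. Choose one label uniformly at random. Output its pairs and deactivate all its users, including those without a block.

Step 2 is well defined, since each user's probabilities sum to at most $K\kappa/\varepsilon\le1$.

**Theorem 5.** *For every feasible solution $y$ of (4), Algorithm 1 outputs an allocation that contains each pair $(i,b)$ with probability at least $(1-4\varepsilon)y_{ib}$.*

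*Proof:* The output is an allocation by construction. Given the proposals, each proposer is deactivated with probability exactly $1/K$. An active user $i$ is therefore deactivated in cell $k$ with probability $r_i=x_i(k)/a_{ik}$. By induction, it is active at the start of that cell with probability $a_{ik}$. Thus it proposes $b$ with probability $Kx_{ib}$.

Two active users $i\ne h$ are both deactivated in cell $k$ with probability at most $Kr_ir_h$. Both remain active with probability at most

$$1-r_i-r_h+Kr_ir_h\le(1-r_i)(1-r_h)\big(1+Kx_i(k)x_h(k)/\varepsilon^2\big),$$

where we used $r_i/(1-r_i)=x_i(k)/a_{i,k+1}$. Since $\sum_kx_i(k)x_h(k)\le\kappa$ and $K\kappa/\varepsilon^2=1/K$,

$$\Pr(i,h\text{ are active at the start of cell }k)\le a_{ik}a_{hk}e^{1/K}\le a_{ik}a_{hk}(1+2/K). \tag{5}$$

Fix $(i,b)$ with $b\subseteq C_k$. Let $Y$ count the proposals of other users that contain the first channel of $b$. Then $\mathbb EY\le(1-\varepsilon)K$. By (5), $\mathbb E[Y(Y-1)]\le(1+2/K)(\mathbb EY)^2$, so $\operatorname{Var}Y\le3K$. Chebyshev's inequality gives $\Pr(Y\ge K)\le3/(\varepsilon^2K)=3\varepsilon^2$.

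If $b$ is rejected, every label holds an earlier block meeting $b$. Each such block contains the first channel of $b$, so $Y\ge K$. Given the active set, the proposal of $i$ is independent of $Y$. Hence $b$ is proposed by $i$ and rejected with probability at most $(Kx_{ib}/a_{ik})3\varepsilon^2\le3\varepsilon Kx_{ib}$.

An accepted pair is output with probability $1/K$. The required probability is thus at least $(1-3\varepsilon)x_{ib}\ge(1-4\varepsilon)y_{ib}$. ■

### D. Algorithm Summary and Complexity

Program (4) has no variables for blocks that span several cells, so these are enumerated. Let $D$ be an integer parameter. A *layout* for a grid is an allocation in which every block is a union of cells and belongs to one of the $D$ users with the highest utility on it. Ties are broken by user index. The empty layout is allowed.

**Algorithm 2** The scheme for Max-Utility.

1. Enumerate the dyadic grids with at most $D$ cells, and all their layouts.
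2. For each layout, solve (4) with $v=u$ on the uncovered cells and unserved users. Its *score* is its own utility plus the value of (4).
3. Take a layout of maximum score and complete it by Algorithm 1.

There are $O(\log D)$ grids, each with at most $(2D+2)^D$ layouts. Program (4) has $O(MN^2)$ variables, and Algorithm 1 takes $O(MN^2+KMN)$ operations. The running time is therefore a function of $\varepsilon$ and $D$ times a fixed polynomial in the input size.

The *full version* of Algorithm 2 enumerates all grids with at most $D$ cells, at an extra factor of at most $N^D$. In both versions, Theorem 5 shows that the expected utility of the output, given $H$, is at least $1-4\varepsilon$ times the maximum score.

## V. OPTIMALITY RESULTS

We begin with the main result.

**Theorem 6.** *There is an integer $D$, depending only on $\varepsilon$, such that for all $M$ and $N$, all $f_i,P_i$ as in Section II, and every SCI law, the utility $\mathrm{ALG}$ of Algorithm 2 satisfies*

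$$\mathbb E\,\mathrm{ALG}\ge(1-17\varepsilon)\,\mathbb E\,\mathrm{OPT}.$$

*Proof:* Put $V=\mathbb E\,\mathrm{OPT}$. We first fix the constants. Let $\alpha_0=1/2$ and $\alpha_{t+1}=\min\{\alpha_t/(m+1),\beta(\alpha_t/2,\varepsilon)\}$. For $\tau\in(0,1/2]$, define

$$\beta_\tau=\beta(\tau,\varepsilon\tau/2),\qquad T_\tau=\lceil1/(\varepsilon\tau)\rceil,\qquad L_\tau=\big(\lceil2/\beta_\tau\rceil^2T_\tau+1\big)^{1/\tau},$$

$$\lambda_\tau=\varepsilon\kappa/L_\tau,\qquad\eta_\tau=\min\{\beta_\tau,(\varepsilon\lambda_\tau)^{1/\gamma}\}.$$

Let $\tau_0=1/2$ and $\tau_{k+1}=\varepsilon\eta_{\tau_k}\alpha_m/8<\tau_k$. Let $D$ be the largest of the numbers $T_\tau$ and $\lceil4/(\eta_\tau\alpha_m)\rceil$ for $\tau\in\{\tau_0,\dots,\tau_{m-1}\}$.

Suppose that $N\le D$. The grid of mesh one is then enumerated. If a block of an optimal allocation is held by a user outside its $D$ best, one of those $D$ is idle and can take it over. Thus some optimal allocation is a layout, and the claim follows. From now on, $N>D$.

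*Step 1: Random translation.* Start with an optimal allocation for $H'$. Put $r_t=\lfloor\alpha_tN\rfloor$. The $m$ zones $\{r_{t+1}+1,\dots,r_t\}$, $0\le t<m$, are disjoint, and zone $t$ has at least $\alpha_tN/2$ channels. Fix a zone whose channels carry expected utility at most $\varepsilon V$, and remove these channels from all blocks. Since $P_i$ is nonincreasing, shortening a block does not reduce the rates on its remaining channels.

At most one block falls into two pieces. Its original length was at least $\alpha_tN/2$, and its left piece has at most $\alpha_{t+1}N$ channels. Discard that piece, at expected loss at most $2\varepsilon V$ by Lemma 4.

Lemma 3 now applies with $r=r_{t+1}\ge\alpha_mN/2$. It gives a rule $B$ of expected utility at least $(1-4\varepsilon)V$ on $H'$.

*Step 2: Long and short blocks.* For some $k<m$, the blocks of $B$ with length strictly between $\tau_{k+1}N$ and $\tau_kN$ have expected utility at most $\varepsilon V$. Delete them and put $\tau=\tau_k$. Call the remaining blocks *long* if their length is at least $\tau N$, and *short* otherwise. There are at most $1/\tau$ long blocks.

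Let $w_1$ and $w_2$ be the largest powers of two not exceeding $\beta_\tau N$ and $\eta_\tau\alpha_mN/2$, respectively. They are the meshes of a *coarse* grid with at most $\lceil2/\beta_\tau\rceil$ cells and a *fine* grid with at most $D$ cells. The fine grid refines the coarse one. Moreover, $w_2\le\eta_\tau r$, and short blocks have length at most $\varepsilon w_2/2$.

Shorten each long block to the union of the coarse cells it contains, deleting it if there are none. This removes at most $2/\tau$ pieces, each of at most $\beta_\tau N$ channels. By Lemma 4, the expected loss is at most $2\varepsilon V$. Also delete each short block that is not inside a fine cell, which costs at most $\varepsilon V$ by Lemma 3. The resulting rule has expected utility at least $(1-8\varepsilon)V$ on $H'$.

*Step 3: Passing to the true channel.* For each user and fine cell, let $X$ be the utility on $H'$ of that user's short block in the cell, or zero if there is none. By Lemma 3, $\Pr(X>0)\le\eta_\tau$. Apply Lemma 2 with $\lambda=\lambda_\tau$, and keep the block only on the resulting event. The total expected loss is at most $\varepsilon V$. For every user $i$ and fine cell $C$, we now have

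$$\Pr(i\text{ has a short block in }C\mid H)\le\lambda_\tau. \tag{6}$$

Evaluating the allocation on $H$ loses at most the sum of $(u'_{ib}-u_{ib})^+$ over the pairs present after Step 2. By (1), this sum has mean at most $2\varepsilon V$. The expected utility on $H$ is therefore at least $(1-11\varepsilon)V$.

*Step 4: Reducing to a layout.* Condition on $H$. Process the long blocks in turn. If the holder of a block is not among the $T_\tau$ best users for it, choose among those users one with the smallest current utility. That utility is at most $\mathrm{OPT}/T_\tau$. Delete the chosen user's block, if any, and give it the long block instead. The total loss is at most $\mathrm{OPT}/(\tau T_\tau)\le\varepsilon\,\mathrm{OPT}$. No short block is added or reassigned, so (6) remains valid.

The pairs with long blocks now form a layout $W$ of the fine grid. Given $H$, it takes at most $L_\tau$ values. Values with conditional probability below $\varepsilon/L_\tau$ together contribute at most $\varepsilon\,\mathrm{OPT}$ to the conditional expected utility. For any other value, put

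$$y_{ib}=\Pr(i\text{ has the short block }b\mid H,W).$$

This is an average of allocations to users and cells not used by $W$. By (6), the mass of a user in a cell is at most $\lambda_\tau L_\tau/\varepsilon=\kappa$. Hence $y$ is feasible for (4), and the score of $W$ is at least the expected utility given $(H,W)$.

Averaging over $W$ and $H$ shows that the maximum score has mean at least $(1-13\varepsilon)V$. Theorem 5 completes the proof. ■

The value of $D$ is explicit. Letting $m$ grow so slowly that $K$ and $(2D+2)^D$ remain $O(M+N)$ gives the following consequence.

**Corollary 7.** *There is a single randomized polynomial-time algorithm for Max-Utility with $\mathbb E\,\mathrm{ALG}\ge(1-o(1))\,\mathbb E\,\mathrm{OPT}$ as $M+N\to\infty$, uniformly over all SCI laws and all $f_i,P_i$ as in Section II.*

If the loss of a bounded number of users is acceptable, layouts are unnecessary. The argument then applies to both classes and to general tables. Let $v_{\max}$ be the largest value of a single pair in the optimal allocation for $v$, with ties between allocations broken in a fixed way.

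**Lemma 8.** *There is an integer $D$, depending only on $\varepsilon$, with the following property. Consider an SCI or SUI law, an invariant table $v$, and a table $\tilde v$ such that $\mathbb E[(v'_{ib}-\tilde v_{ib})^+\mid H']\le\zeta v'_{ib}$ for all pairs. There is a nonrandom grid with at most $D$ cells on which program (4), with all users and values $\tilde v$, has expected value at least*

$$(1-3\varepsilon-\zeta)V-D\,\mathbb Ev_{\max}.$$

*Proof:* Put $\eta=(\varepsilon\kappa)^{1/\gamma}$. Since $V\le\min\{M,N\}\,\mathbb Ev_{\max}$, we may assume that $M$ and $N$ exceed any given function of $\varepsilon$. We construct a rule and a grid with boundedly many cells such that each user has a block inside each cell with probability at most $\eta$.

For an SCI law, put $r_t=(m+1)^t\lfloor N/(m+1)^m\rfloor$ and take the optimal allocation for $v'$. For some $t<m$, its blocks inside $\{r_t+1,\dots,r_{t+1}\}$ have expected value at most $\varepsilon V$. Delete them, together with the at most two other blocks meeting this zone. Apply Lemma 3 with $r=r_t$, and take the uniform grid of mesh $\lfloor\eta r_0\rfloor$. The expected loss is at most $2\varepsilon V+2\,\mathbb Ev_{\max}$.

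For an SUI law, permute the users uniformly at random, take the optimal allocation for $v'$, and undo the permutation. The probability $\pi_j$ that the block of a given user starts at channel $j$ is the same for all users. Thus $\pi_j\le1/M\le\eta/2$ and $\sum_j\pi_j\le1$. Scan the band, closing a cell whenever its total $\pi_j$ reaches $\eta/2$. This gives at most $2/\eta+1$ cells, each of total at most $\eta$.

In either case, delete the blocks that cross cell boundaries, at most one per boundary. Apply Lemma 2 to every user and cell with $\lambda=\kappa$, losing at most $\varepsilon V$. Passing from $v'$ to $\tilde v$ loses at most $\zeta V$. The conditional probabilities of the remaining pairs given $H$ form a feasible solution of (4). ■

Take $v=\tilde v=u$, so that $\zeta=2\varepsilon$ by (1). Theorem 5 then gives the following.

**Corollary 9.** *For every SUI law, the full version of Algorithm 2, with $D$ as in Lemma 8, satisfies $\mathbb E\,\mathrm{ALG}\ge(1-9\varepsilon)\,\mathbb E\,\mathrm{OPT}-D\,\mathbb Eu_{\max}$.*

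We turn to the minimization problems. Let $c^*$ be the minimum cost of meeting all demands in full, with $c^*=\infty$ if this is infeasible.

**Theorem 10.** *Fix $\delta\in(0,1)$. For each of Min-Power and Min-Channel, there is a randomized polynomial-time algorithm with the following guarantee under every SCI or SUI law with independent users. With probability at least $1-\delta$, either $c^*=\infty$, or the algorithm returns an allocation of cost at most $c^*$ in which at least $(1-\delta)M$ users $i$ obtain rate at least $(1-\delta)d_i$ within their power limits.*

*Proof:* We choose $\varepsilon$ and then $M_0\ge4/\delta$ below, as functions of $\delta$. If $M\le M_0$, solve the problem exactly by keeping one label for every subset of users at every node of the graph in [3].

Otherwise, for a number $\Lambda>0$, define

$$v_{ib}=(\Lambda-c_{ib}(d_i))^+,\qquad\tilde v_{ib}=\big(\Lambda-c_{ib}((1-\delta)d_i)\big)^+ .$$

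The algorithm tries every power of two $\Lambda$ between the smallest finite entry of these two cost tables and $16/\delta$ times their largest finite entry. It also tries every grid with at most $D$ cells, with $D$ from Lemma 8. For each choice, it solves (4) with values $\tilde v$ and runs Algorithm 1 independently $\lceil(10/\delta)\ln(3/\delta)\rceil$ times. In each run, it discards pairs of value zero and keeps the $\lceil(1-\delta)M\rceil$ cheapest pairs, if there are that many. It returns the cheapest result.

For the analysis, we may assume $\Pr(c^*<\infty)>\delta$. Let $\Gamma$ be the least number with $\Pr(c^*\le\Gamma)\ge\delta/3$. Then $0<\Gamma<\infty$ and $\Pr(c^*<\Gamma)\le\delta/3$. Fix the power of two $\Lambda$ with $8\Gamma/\delta\le M\Lambda<16\Gamma/\delta$.

If $v'_{ib}>0$, consider a power that attains $c'_{ib}(d_i)$. By (1) and Markov's inequality, this power supports $(1-\delta)d_i$ on $H$ except with conditional probability $2\varepsilon/\delta$. When it does, $\tilde v_{ib}\ge v'_{ib}$. Hence Lemma 8 applies with $\zeta=2\varepsilon/\delta$. Fix the grid that it provides.

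Changing the channel of one user changes the optimum for $v$ by at most $\Lambda$. The same holds for the value of (4) with $\tilde v$. By the Efron–Stein inequality [20], a function of $M$ independent arguments with this property has variance at most $M\Lambda^2$. Each of the two quantities is therefore within $2\Lambda\sqrt{M/\delta}$ of its mean, except with probability $\delta/4$.

The optimum for $v$ is at least $M\Lambda-\Gamma$ whenever $c^*\le\Gamma$. This event has probability greater than $\delta/4$, so

$$M\Lambda-\Gamma-2\Lambda\sqrt{M/\delta}\le V\le M\Lambda .$$

Define the deficit of a run as $M\Lambda$ minus its value. It equals the cost of the served users plus $\Lambda$ times the number of unserved users. By Lemma 8 and Theorem 5, except on a set of channels of probability $\delta/4$, the conditional mean of the deficit is at most

$$\Gamma+M\Lambda\Big(7\varepsilon+\frac{2\varepsilon}{\delta}+\frac DM+\frac4{\sqrt{\delta M}}\Big).$$

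Choose $\varepsilon$ and then $M_0$ so that the expression in parentheses is at most $\delta^2/128$. The mean is then at most $(1+\delta/8)\Gamma$. By Markov's inequality, each run has deficit at most $(1+\delta/4)\Gamma$ with probability at least $\delta/10$. Some run does so except with probability $\delta/3$.

Such a run leaves at most $2\Gamma/\Lambda\le\delta M/4$ users unserved. Its $\lceil(1-\delta)M\rceil\le(1-3\delta/4)M$ cheapest pairs cost at most

$$\frac{1-3\delta/4}{1-\delta/4}\,(1+\delta/4)\,\Gamma\le\Gamma .$$

Finally, suppose that $\Gamma\le c^*<\infty$ and that such a run exists. Then $\Lambda$ is among the values tried, since it exceeds the cost of a served pair and $\Lambda<16c^*/(\delta M)$. The exceptional probabilities sum to at most $\delta/3+\delta/4+\delta/3<\delta$. ■

## VI. CONCLUDING REMARKS

Under Gaussian fading that is stationary in frequency, the expected optimum of Max-Utility can be approached arbitrarily closely in polynomial time. Stationarity makes each position of a short block unlikely. Hypercontractivity turns this into many nearly equivalent positions in the realized channel, and a bounded number of labels suffices to coordinate them.

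Dropping either assumption of Theorem 6 would give a worst-case approximation scheme. Without stationarity, $Z=0$ covers every deterministic instance. Without Gaussianity, one may pad any instance with $N$ channels of zero gain, extend it periodically, and translate it at random. On a band of $2N$ channels, the original instance then appears intact with probability at least $1/2$, and the optimum never exceeds twice the original one.

The following questions remain open.

- The number of labels is polynomial in $1/\varepsilon$, but the value of $D$ in Theorem 6 is a tower of exponentials. A moderate bound would be needed to draw conclusions at practical system sizes.
- Theorem 10 gives up a fraction of the users and of each demand. We have not proved a guarantee that serves every user, nor removed the additive term in Corollary 9.
- The proofs use rates that add over channels. Rates defined by an effective signal-to-noise ratio after equalization would require counterparts of (1) and Lemma 4.
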